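\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Ecal}{E^{\rm cal}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Blind Calibration without a Sensor Model:\\ Reaching the Calibrated Message Passing Error with Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind calibration algorithms usually assume that the response of each sensor is known up to a few parameters. We remove this assumption. Each of $M=\alpha N$ sensors has its own response, possibly nonlinear, discontinuous or noisy, drawn independently from an unknown law. The sensors measure $P$ unknown signals through a real iid Gaussian matrix. The signals have iid components with a known, symmetric and mildly regular prior. We identify an explicit rate $\alpha_c$ that governs this problem. For $\alpha>\alpha_c$ and any $\eps>0$, a polynomial-time algorithm that uses no model of the sensors recovers the signals, up to signs, with a mean square error at most $\eps$ above that of Bayes-optimal generalized approximate message passing with all sensors known. The number of signals it needs depends on $\eps$ and on the model, but not on $N$. For $\alpha<\alpha_c$ and every fixed $P$, we prove a low-degree lower bound for the associated detection problem. This is the standard evidence that efficient recovery fails, and it applies even if the law of the sensors is known. The rate $\alpha_c$ is zero for unknown gains and for faulty linear sensors. For phase retrieval with faulty sensors, it can exceed the calibrated threshold by an arbitrarily large factor.
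\end{abstract}

\section{Introduction}

Compressed sensing (CS) reconstructs a structured signal from a small number of measurements. Generalized approximate message passing (GAMP) \cite{Rangan} does so efficiently when the measurements pass through nonlinear or noisy sensors, provided that the response of every sensor is known. In \emph{blind} calibration, the responses have to be inferred together with $P$ unknown signals.

Sch\"ulke, Caltagirone and Zdeborov\'a \cite{SCZ} introduced a message passing algorithm, Cal-AMP, for this problem. In their experiments on faulty sensors and on unknown gains, its phase transition approaches that of a perfectly calibrated algorithm as $P$ grows. This suggests that a bounded number of unknown signals can replace supervised calibration. Two questions follow.
\begin{itemize}
\item \emph{Is a sensor model needed?} Cal-AMP is given the form of the distortion and the law of its parameters. A real device may saturate, quantize or fail in a way that nobody has modelled, and differently from its neighbours.
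\item \emph{For which sensors is the finding true?} It was observed for particular families, in which working sensors are linear.
\end{itemize}

We address both questions for arbitrary iid sensors, in the setting of real iid Gaussian matrices, $M/N\to\alpha$, and a known symmetric prior satisfying the conditions of Section~\ref{sec:results}. The answer depends on one rate $\alpha_c$, defined in (\ref{eq:ac}). Above $\alpha_c$, no sensor model is needed: a bounded number of signals brings the error of a single algorithm within any $\eps>0$ of the calibrated GAMP error (Theorem~\ref{th:up}). Below $\alpha_c$, low-degree polynomials cannot strongly detect the presence of the signals, for any fixed $P$ (Theorem~\ref{th:low}). In this sense there is no intermediate regime. Once message passing can start, not knowing the sensors costs nothing in the limit of large $P$.

The algorithm has three parts. Spectral methods give a weak first estimate. One step on a few reserved sensors turns this estimate into the signals plus Gaussian noise that is \emph{independent} of the remaining matrix. Message passing then starts from there, and at each iteration every sensor learns its own optimal output function from its $P$ readings.

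\section{Unknown sensors: Model and notations}

\subsection{Notations}
We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The rms norm of an array is the root mean square of its entries. The $h_j$ are the orthonormal Hermite polynomials, so that $h_1(z)=z$ and $h_2(z)=(z^2-1)/\sqrt2$. ``With high probability'' (whp) and $o(1)$ refer to $N\to\infty$ with all other parameters, including $P$, fixed. Constants $c,C$ do not depend on $N$. They do not depend on $P$ either, except in Section~\ref{sec:low}.

\subsection{Measurement process}
The signals $\x_1,\dots,\x_P\in\R^N$ are the columns of a matrix $\x$ with iid entries of law $p_X$. The matrix $\F\in\R^{M\times N}$ has iid $\NN(0,1/N)$ entries, and we put $\G=\sqrt N\F$, with rows $\G_\mu$. Sensor $\mu$ has a parameter $d_\mu$, drawn independently from a law $p_D$ on a standard Borel space. The readings are real and conditionally independent:
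\begin{equation}
\z=\F\x,\qquad y_{\mu l}\sim p_{Y|Z,D}(\,\cdot\,|z_{\mu l},d_\mu).
\end{equation}
The law $p_D$ and the Markov kernel $p_{Y|Z,D}$ are arbitrary and do not depend on $N$. In particular, $d_\mu$ may encode an entire response function. Since signs are in general not identifiable, the error of an estimate is
\begin{equation}
{\rm Err}=\frac1{NP}\sum_{l=1}^P\min_{\pm}|\hat\x_l\mp\x_l|^2 .
\end{equation}

Let $(Z,D,Y)$ describe one reading, with $Z\sim\NN(0,1)$ independent of $D$. Let $\nu_d$ be the law of $Y$ given $D=d$. This is all that a long record of readings reveals about a sensor when its inputs are unknown. Define
\begin{gather}
\lambda_1=\E\big[\E[Z|Y,D]^2\big],\qquad
\lambda_2=\E\big[\E[Z^2-1|Y,D]^2\big],\nonumber\\
\bar\lambda_2=\E\big[\E[Z^2-1|Y,\nu_D]^2\big]\le\lambda_2 .
\end{gather}
The critical rate is
\begin{equation}\label{eq:ac}
\alpha_c=\begin{cases}0&\text{if }\lambda_1>0,\\ 1/\bar\lambda_2\in(0,\infty]&\text{if }\lambda_1=0.\end{cases}
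\end{equation}
The first case is decided by conditioning on the sensor itself, whereas the second involves only its output law.

\subsection{Properties of GAMP with calibrated sensors}
For $X\sim p_X$ and an independent $\xi\sim\NN(0,1)$, let $\eta(r,s)=\E[X\,|\,sX+\sqrt s\,\xi=r]$, and let $\mmse(s)$ be the mean square error of this estimator. For $V\in(0,1)$, realize the input of the sensor as
\begin{equation}\label{eq:scalar}
Z=\omega+VS,\qquad \omega\sim\NN(0,1-V),\quad S\sim\NN(0,1/V),
\end{equation}
with $\omega,S,D$ independent. Put
\begin{equation}
\II(V)=\E\big[\E[S|\omega,Y,D]^2\big],\qquad \Phi_\alpha(V)=\mmse(\alpha\II(V)).
\end{equation}
When all the $d_\mu$ are known, the error of Bayes-optimal GAMP follows the state evolution $V_{t+1}=\Phi_\alpha(V_t)$ \cite{Rangan,JM,BKMMZ}. Started from an arbitrarily weak informative estimate, this recursion descends to
\begin{equation}
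\Ecal(\alpha)=\sup\{V\in(0,1):\Phi_\alpha(V)\ge V\},\qquad \sup\emptyset=0 .
\end{equation}
This is our benchmark. Under regularity assumptions, calibrated GAMP is optimal among first-order methods \cite{CMW}, and among all estimators outside the so-called hard phase \cite{BKMMZ}.

\subsection{Technical conditions and main results}\label{sec:results}
We make the following assumptions throughout.
\begin{itemize}
\item $M/N\to\alpha\in(0,\infty)$.
\item The prior $p_X$ is symmetric, sub-Gaussian and of variance one.
\item The posterior variance $\partial_r\eta(r,s)$ is bounded on $\R\times[s_0,s_1]$ whenever $0<s_0<s_1<\infty$.
\end{itemize}
The last condition holds for bounded priors and for the Gauss-Bernoulli prior of CS.

\begin{theorem}\label{th:up}
Let $\alpha>\alpha_c$ and $\eps>0$. The algorithm of Section~\ref{sec:algo} takes as input $\F$, $\y$, $p_X$ and five tuning parameters $\delta,J,q,T,R$. Choose, in this order, $\delta$ small enough, $J$ large enough, $q$ small enough, and $T$ and $R$ large enough. Then there is $P_0$, independent of $N$, such that for every fixed $P\ge P_0$,
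\[
\limsup_{N\to\infty}\E\,{\rm Err}\le \Ecal(\alpha)+\eps .
\]
The algorithm performs a bounded number of eigenvector computations, matrix products and component-wise operations, on matrices of dimensions $O(N)$.
\end{theorem}

How large or small is ``enough'' depends on $\alpha$, $\eps$, the prior and the law of the sensors, as for the bandwidth of any nonparametric estimator. The law of the sensors is not used in any other way.

For the converse, let $\mathbb Q$ be the null law in which $\y$ is generated from iid $\NN(0,1)$ inputs that are independent of $\F$. Let $\mathbb P_A$ be the law of $(\F,\y)$ in our model, conditioned on $|\x^T\x/N-I|\le A/\sqrt N$. The probability of this event tends to one as $A\to\infty$, uniformly in $N$.

\begin{theorem}\label{th:low}
Let $\alpha<\alpha_c$ and fix any $P$. There is $c>0$ such that, for every large enough $A$,
\[
\sup_f\frac{\E_{\mathbb P_A}f}{(\E_{\mathbb Q}f^2)^{1/2}}=O(1)\qquad(N\to\infty).
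\]
The supremum is over polynomials in $\F$ of degree at most $cN/\log N$, whose coefficients are arbitrary square-integrable functions of $\y$.
\end{theorem}

Theorem~\ref{th:low} is an unconditional statement about polynomials, which may depend on the law of the sensors. Reading it as a bound on all efficient algorithms is conjectural \cite{KWB}.

\subsection{Relation to Cal-AMP and to other extensions of GAMP}
Most of the theory of blind calibration concerns gains and phases \cite{GCD,LS,LLB}. Gabri\'e et al.\ \cite{GBKZ} recast Cal-AMP as GAMP on vector variables and derived its state evolution, for a known sensor model. Adaptive GAMP \cite{KRFU} attains the oracle error when all sensors share \emph{one} channel with finitely many unknown parameters. That channel is learned from $M\to\infty$ readings, while here there are $M$ channels and a bounded number of readings for each. Score matching \cite{Hyv} has recently been used to emulate the output function of GAMP for a known channel \cite{FTO}. Linear estimators tolerate unknown nonlinearities \cite{PV,GJ}, but they treat the distortion as noise and need a nonzero average linear response.

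For known channels with $\lambda_1=0$, the weak recovery threshold $1/\lambda_2$ of spectral methods is due to Mondelli and Montanari \cite{MM}, building on \cite{LL}. Its analogue for multi-index models with a known link, which include our model at fixed $P$, is studied in \cite{Troiani}. The proof of Theorem~\ref{th:low} follows the method of \cite{KWB,DLB}. Our main contribution is Theorem~\ref{th:up}; the role of Theorem~\ref{th:low} is to show that its range of rates is the right one. We also use the Gaussian conditioning technique of \cite{Bolthausen,BM}. A different way to start GAMP from a spectral estimate, for a known channel, is given in \cite{MV}.

\section{The algorithm}\label{sec:algo}

We reserve two groups $\mathcal B$ and $\mathcal C$ of $n=\lfloor\delta N\rfloor$ sensors each. The remaining sensors form the group $\mathcal A$, whose rate tends to $\alpha'=\alpha-2\delta$. We also set aside $J$ \emph{reference} signals and estimate them by zero. This adds at most $J/P+o(1)$ to the error, and from now on $P$ counts the other signals.

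\subsection{Learning the output function}
The optimal output function of sensor $d$ is $\E[S|\omega,Y,D=d]$. The sensor never sees $S$, but it can compute correlations with it.

\begin{lemma}\label{lem:I}
In the scalar model (\ref{eq:scalar}):
\begin{enumerate}
\item[(a)] If $b(\omega,y)$ is bounded and smooth in $\omega$, with bounded derivative, then
\begin{equation}\label{eq:stein}
\E[bS|D]=\E\Big[\frac{\omega b}{1-V}-\partial_\omega b\,\Big|\,D\Big].
\end{equation}
\item[(b)] $\II$ is continuous on $(0,1)$.
\item[(c)] $\II\ge\lambda_1$. If $\lambda_2>0$, then $\II>0$ and $\liminf_{V\to1}\II(V)/(1-V)\ge\lambda_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=1-V$. Given $(Z,Y,D)$, we have $\omega\sim\NN(vZ,vV)$, and $(\omega-vZ)/(vV)=\omega/v-S$. Gaussian integration by parts gives (a).

The quantity $1-V\II(V)$ is $1/V$ times the minimal mean square error of $Z$ given $(\omega,Y,D)$. The law of $(Z,\omega,Y,D)$ is continuous in $V$ in total variation, and the law of $Z$ is fixed. Truncating $Z$ shows that this minimal error is continuous, which is (b).

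For (c), use $\II\ge(\E gS)^2/\E g^2$ and the same integration by parts. The choice $g=\E[Z|Y,D]$ gives $\E gS=\E g^2=\lambda_1$. The choice $g=\omega\,\E[Z^2-1|Y,D]$ gives $\E gS=v\lambda_2$ and $\E g^2=v\lambda_2+O(v^2)$.
\end{proof}

Let $I_1,I_2,\dots$ enumerate the intervals with rational endpoints. Fix a countable family of smooth compactly supported functions $f$ that is uniformly dense in $C_c(\R)$. Enumerate the products $f(\omega)\one_{I_j}(y)$, and let $b(\omega,y)\in\R^R$ consist of the first $R$ of them. These products span a dense subspace of $L^2$ for every probability law on $\R^2$. By (\ref{eq:stein}), each sensor can perform a ridge regression of $S$ on $b$ using only the pairs $(\omega_{\mu l},y_{\mu l})$.

\subsection{Resulting update scheme}
Algorithm~\ref{algo} uses the sensors in $\mathcal A$. We write $\langle\cdot\rangle_\mu$ for the average over the signals at sensor $\mu$, and $[\cdot]$ for the average over $\mu\in\mathcal A$. If a denominator vanishes, here or below, the algorithm returns zero.

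\begin{algorithm}[h]
\caption{Message passing with learned output functions}\label{algo}
\textbf{Initialization:} $\hat\x^0$ from Section~\ref{sec:init}, $\hat V_0=1-q$, $\mathbf g^{-1}=0$.

\textbf{Main loop:} for $t=0,\dots,T-1$, with $b_{\mu l}=b(\omega^t_{\mu l},y_{\mu l})$,
\begin{align*}
\boldsymbol\omega^t&=\F_{\mathcal A}\hat\x^t-\hat V_t\,\mathbf g^{t-1},\\
\Gamma_\mu&=\langle bb^T\rangle_\mu-\langle b\rangle_\mu\langle b\rangle_\mu^T,\qquad
\gamma_\mu=\big\langle\omega^tb/(1-\hat V_t)-\partial_\omega b\big\rangle_\mu,\\
\beta_\mu&=(\Gamma_\mu+I/R)^{-1}\gamma_\mu,\qquad
\kappa=[\beta^T\gamma]\big/[\beta^T\Gamma\beta],\\
g^t_{\mu l}&=\kappa\,\beta_\mu^T(b_{\mu l}-\langle b\rangle_\mu),\qquad
s_{t+1}=\alpha'\kappa\,[\beta^T\gamma],\\
\mathbf r^{t+1}&=\F_{\mathcal A}^T\mathbf g^t-\alpha'\kappa\,[\beta^T\langle\partial_\omega b\rangle]\,\hat\x^t,\\
\hat\x^{t+1}&=\eta(\mathbf r^{t+1},s_{t+1}),\qquad \hat V_{t+1}=\mmse(s_{t+1}).
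\end{align*}
\textbf{Result:} the iterate with the smallest $\hat V_t$, each column being projected on the ball of radius $2\sqrt N$.
\end{algorithm}

\subsection{Initialization}\label{sec:init}
Let $\phi(y)=(\one_{I_1}(y),\dots,\one_{I_J}(y))$, and let $\phi_{\mu l}=\phi(y_{\mu l})-\frac1P\sum_m\phi(y_{\mu m})$.

\textbf{First-order start.} Form the $nJ\times nJ$ matrix $\mathbf K$ with blocks
\begin{equation}\label{eq:K}
K_{\mu\mu'}=(\F\F^T-I)_{\mu\mu'}\,C_{\mu\mu'},\qquad
C_{\mu\mu'}=\frac1P\sum_l\phi_{\mu l}\phi_{\mu'l}^T,\qquad \mu,\mu'\in\mathcal B .
\end{equation}
If its largest eigenvalue exceeds $P^{-1/6}$, let $(\hat a_\mu)_{\mu\in\mathcal B}$ be a corresponding eigenvector of norm $\sqrt n$, and put $e_{\mu l}=\hat a_\mu^T\phi_{\mu l}$.

\textbf{Second-order start.} Otherwise, let $\mathcal T$ be the finite set of all maps from $\{0,1\}^{J(J+1)}$ to $J^{-1}\mathbb Z\cap(-1,J]$. For $\tau\in\mathcal T$, let $\tau_{\mu l}$ be the value of $\tau$ on $\phi(y_{\mu l})$ and on the $J$ vectors $\phi(\cdot)$ of the reference readings of sensor $\mu$. Let $u_l^\tau$ be a unit eigenvector for the largest eigenvalue of
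\begin{equation}\label{eq:D}
\mathbf D_l^\tau=\frac1N\sum_{\mu\in\mathcal A}\frac{\tau_{\mu l}}{1+\tau_{\mu l}}\,\G_\mu\G_\mu^T .
\end{equation}
Let $u_l$ be a linear combination of the $u_l^\tau$, $\tau\in\mathcal T$, with fresh iid $\NN(0,1)$ coefficients, normalized to have length one. For $\mu\in\mathcal B$, put
\begin{equation}
w_{\mu l}=\G_\mu^Tu_l,\qquad \hat a_\mu=\frac1P\sum_lh_2(w_{\mu l})\,\phi_{\mu l},\qquad e_{\mu l}=w_{\mu l}\,\hat a_\mu^T\phi_{\mu l}.
\end{equation}

\textbf{Seeds.} In both cases, let $\mathbf e_l=(e_{\mu l})_{\mu\in\mathcal B}$ and compute
\begin{equation}
\mathbf p_l=\G_{\mathcal B}^T\mathbf e_l/|\mathbf e_l|,\qquad \hat\theta_l=\big(|\mathbf p_l|^2/N-1\big)_+^{1/2}.
\end{equation}
Signals with $\hat\theta_l^2<2q$ are discarded and estimated by zero. For the others, with $q\le1/2$ and fresh standard Gaussian vectors $\boldsymbol\xi_l'$, put
\begin{equation}\label{eq:seed}
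\hat\x^0_l=(q/\hat\theta_l)\,\mathbf p_l+\big(q(1-q)-q^2/\hat\theta_l^2\big)^{1/2}\boldsymbol\xi'_l .
\end{equation}

\textbf{Signs.} After a second-order start, put $w'_{\mu l}=\G_\mu^T\hat\x_l^0/|\hat\x^0_l|$ for $\mu\in\mathcal C$, and form the matrix
\begin{equation}\label{eq:sync}
\Sigma_{lm}=\frac1n\sum_{\mu\in\mathcal C}\ \sum_{j\le J,\ j\text{ odd}}h_j(w'_{\mu l})\,h_j(w'_{\mu m})\,\phi(y_{\mu l})^T\phi(y_{\mu m}).
\end{equation}
Multiply each $\hat\x^0_l$ by the sign of the corresponding entry of the leading eigenvector of $\Sigma$.

\subsection{Comparison to perfectly calibrated GAMP}
An \emph{ideal seed} is a matrix $q\x+\sqrt{q(1-q)}\,\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian and independent of $\x$ and of the rows, parameters and readings of the group $\mathcal A$.

\begin{proposition}\label{prop:gamp}
Assume $\lambda_1+\lambda_2>0$. Fix $q\in(0,1)$, $T$ and $\eps>0$, and let $V_0=1-q$ and $V_{t+1}=\Phi_{\alpha'}(V_t)$. For every large enough $R$ there are $\delta_0>0$ and $P_1$ with the following property. For each fixed $P\ge P_1$, whp, every $\hat\x^0$ within rms distance $\delta_0$ of a given ideal seed leads to
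\[
|\hat V_t-V_t|\le\eps,\qquad \Big|\frac{|\hat\x^t-\x|^2}{NP}-V_t\Big|\le\eps\qquad(t\le T).
\]
\end{proposition}

\begin{proof}
We compare the algorithm with an \emph{informed iteration}, whose variables carry a tilde. It starts from the ideal seed. It replaces $\langle\cdot\rangle_\mu$ by $\E[\,\cdot\,|D=d_\mu]$ in the scalar model (\ref{eq:scalar}) with $V=\tilde V_t$, and $[\cdot]$ by the expectation over $D$. Its scalar variables are deterministic, and it treats the signals separately.

\emph{Step 1: the informed iteration is nearly optimal.}
By (\ref{eq:stein}), the function $g_R=\tilde\beta_D^T(b-\E[b|D])$ minimizes
\[
\E\big[(S-\beta^T(b-\E[b|D]))^2\,\big|\,D\big]+|\beta|^2/R
\]
over $\beta$. Moreover, $\tilde s_{t+1}=\alpha'(\E g_RS)^2/\E g_R^2$. Suppose that $\tilde V_t\to V_t\in(0,1)$ as $R\to\infty$. For each $d$, compare the minimizer with a fixed finite combination of features that approximates $\E[S|\omega,Y,D=d]$ at $V=V_t$. Centering this combination does not increase its risk, since $\E[S|D]=0$. All the minimal risks are at most $1/\tilde V_t$, so the reverse Fatou lemma gives
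\[
\limsup_{R\to\infty}\E(S-g_R)^2\le 1/V_t-\II(V_t).
\]
On the other hand,
\[
\E(S-g_R)^2=1/\tilde V_t-\II(\tilde V_t)+\E\big(g_R-\E[S|\omega,Y,D]\big)^2 .
\]
By Lemma~\ref{lem:I}(b), the last term tends to zero. Hence $\E g_RS$ and $\E g_R^2$ both tend to $\II(V_t)>0$, and $\tilde V_{t+1}\to V_{t+1}\in(0,1)$. Fix $R$ so large that all $\tilde s_t$ are positive and $|\tilde V_t-V_t|\le\eps/2$ for $t\le T$.

\emph{Step 2: averages at a sensor concentrate.}
Appendix~\ref{app:se} proves two facts about the informed iteration. First, for each $l$ and $t\ge1$, the empirical law of $(x_{il},\tilde r^t_{il})$ converges in probability, in the Wasserstein distance $W_2$, to the law of $(X,\tilde s_tX+\sqrt{\tilde s_t}\,\xi)$. Second, let $\psi=f(\omega)\one_I(y)$, where $f$ is bounded and Lipschitz and $I$ is an interval. Put $\psi^\circ_{\mu l}=\psi(\tilde\omega^t_{\mu l},y_{\mu l})-\E[\psi|D=d_\mu]$. Then
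\begin{equation}\label{eq:decouple}
[\psi^\circ_{\cdot l}\,\psi^\circ_{\cdot m}]\to0\quad\text{in probability, for }l\ne m .
\end{equation}
Expanding the square gives $[\langle\psi^\circ\rangle^2]\le C/P$ whp. All entries of $b$, $bb^T$, $\omega b$ and $\partial_\omega b$ are functions of this type.

\emph{Step 3: the algorithm follows the informed iteration.}
Say that two arrays are \emph{close} if their rms distance is whp below any prescribed bound once $\delta_0$ is small and $P$ is large, uniformly over the admissible $\hat\x^0$. Suppose that $\hat\x^t,\mathbf g^{t-1},\hat V_t$ are close to their informed versions, as they are at $t=0$. Since $\|\F\|\le C$ whp, the same holds for $\boldsymbol\omega^t$. By the Lipschitz property and Step~2, it holds for the arrays $\langle b\rangle_\mu$, $\langle\partial_\omega b\rangle_\mu$, $\Gamma_\mu$ and $\gamma_\mu$. These arrays are uniformly bounded and $\Gamma_\mu\succeq0$, so $\beta_\mu$ is a bounded Lipschitz function of them. By the law of large numbers for the $d_\mu$, the averages $[\cdot]$ are close to their informed values. The informed denominators are positive. Hence $\kappa$, $s_{t+1}$, $\hat V_{t+1}$, $\mathbf g^t$ and $\mathbf r^{t+1}$ are close to their informed versions. Finally,
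\[
|\eta(r,s)-\eta(\tilde r,\tilde s)|\le C|r-\tilde r|+|\eta(\tilde r,s)-\eta(\tilde r,\tilde s)| .
\]
The last term is small in rms norm, because $\eta$ is continuous, $|\eta(r,s)|\le C|r|$, and the empirical law of $\tilde r$ converges in $W_2$ to a limit that does not depend on $P$. This completes the induction. The error of the informed iteration tends to $\tilde V_t$ by Step~2, which proves the proposition.
\end{proof}

\section{Examples of applications}

Let $\alpha_{\rm CS}=\sup_s s\,\mmse(s)$ be the threshold of Bayes-optimal AMP for noiseless CS.

\subsection{Faulty sensors}
As in \cite{SCZ}, a fraction $\epsilon<1$ of the sensors output noise and the others output $z$. Then $\lambda_1=1-\epsilon$, so $\alpha_c=0$.

\textbf{Perfect calibration:} Here $\II(V)=(1-\epsilon)/V$, so $\Ecal=0$ for $\alpha>\alpha_{\rm CS}/(1-\epsilon)$. By Theorem~\ref{th:up}, the blind error tends to zero as $P$ grows, throughout this range. Nothing changes if every working sensor applies its own unknown injective measurable map to $z$, since this alters neither $\lambda_1$ nor $\II$.

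\subsection{Gain calibration}
Let $y=(z+w)/d$, with $w\sim\NN(0,\Delta)$ and any law of the real gain $d\ne0$. The signs of the gains may be completely unknown. Again $\alpha_c=0$.

\textbf{Perfect calibration:} Here $\II(V)=1/(V+\Delta)$. For every $\alpha>0$, the blind error is therefore at most that of AMP for ordinary noisy CS, up to a term that vanishes as $P$ grows.

\subsection{Faulty intensity sensors}
Now a fraction $p$ of the sensors output $|z|$. The others output the modulus of fresh standard Gaussian noise. All sensors have the same output law, and
\[
\lambda_1=0,\qquad \lambda_2=2p,\qquad \bar\lambda_2=2p^2,\qquad \alpha_c=\frac1{2p^2}.
\]

\textbf{Perfect calibration:} Weak recovery starts at $\alpha=1/(2p)$, and $\Ecal=0$ for $\alpha>\alpha_{\rm PR}/p$. Here $\alpha_{\rm PR}$ is the GAMP threshold of noiseless real phase retrieval, about $1.13$ for Gaussian signals \cite{BKMMZ}. If $p<1/(2\alpha_{\rm PR})$, the blind transition is abrupt. Below $1/(2p^2)$, the low-degree bound holds for every fixed $P$. Above it, the error tends to zero as $P$ grows. So for these sensors, in the low-degree sense, more signals do not close the gap to the calibrated algorithm.

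\section{The phase transition}

Put $Q=\x^T\x/N$ and $O=\x(\x^T\x)^{-1/2}$. Given $\x$, the rows of $\z$ are iid $\NN(0,Q)$, and $Q-I$ is of order $N^{-1/2}$ in probability. The joint law of $\z$, the $d_\mu$ and $\y$ is therefore contiguous to the one obtained with $Q=I$. Moreover $\G=\z Q^{-1/2}O^T+\G_\perp$, where $\G_\perp$ is standard Gaussian on the orthogonal complement of the signals and is independent of these variables. Dropping the factor $Q^{-1/2}$ changes $\F$ by $o(1)$ in operator norm, and it changes $\G_\mu$ by $O(N^{-1/2}|\z_\mu|)$. In Section~\ref{sec:up} and Appendix~\ref{app:spec}, we may thus compute limits in probability of eigenvalues and empirical averages as if the vectors $\x_l/\sqrt N$ were orthonormal.

\subsection{Above the threshold: proof of Theorem~\ref{th:up}}\label{sec:up}

\subsubsection{Choice of $\delta$ and $J$}
Since $\mmse(s)\le1/(1+s)$, we have $\Phi_{\alpha'}(V)<V$ whenever $\alpha'\II(V)>(1-V)/V$. Either $\lambda_1>0$ or $\alpha\lambda_2\ge\alpha\bar\lambda_2>1$. By Lemma~\ref{lem:I}(c), the inequality $\Phi_{\alpha'}(V)<V$ thus holds on some interval $[V_*,1)$, for all $\alpha'$ near $\alpha$. On $[\Ecal+\eps,V_*]$ it holds for $\alpha'=\alpha$, and hence for $\alpha'$ near $\alpha$ by compactness. We take $\delta$ so small that $\alpha'>\alpha_c$ and
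\[
\Phi_{\alpha'}(V)<V\quad\text{for all }V\in[\Ecal+\eps,1).
\]
By continuity, the recursion of Proposition~\ref{prop:gamp} then falls below $\Ecal+\eps$ in finite time, for every $q\in(0,1)$.

Let $k=1$ if $\lambda_1>0$, and $k=2$ otherwise. Define
\[
a^{(j)}_d=\E[h_j(Z)\phi(Y)|D=d],\qquad \Lambda=\E|a^{(k)}_D|^2,
\]
and write $a_\mu=a^{(k)}_{d_\mu}$. For $J$ large enough, $\Lambda>0$. The next two lemmas are proved in Appendix~\ref{app:spec}.

\begin{lemma}\label{lem:K}
Let $\mathbf a=(a^{(1)}_{d_\mu})_{\mu\in\mathcal B}$. Whp, $\|\mathbf K-\mathbf a\mathbf a^T/N\|\le CP^{-1/5}$.
\end{lemma}

\begin{lemma}\label{lem:D}
If $\alpha'\bar\lambda_2>1$, then for every large enough $J$ there are $\tau\in\mathcal T$ and $c>0$ such that, whp, $|\x_l^Tu_l^\tau|\ge c\sqrt N$ for all $l$.
\end{lemma}

By Lemma~\ref{lem:K}, for large $P$ the algorithm whp chooses the start of order $k$.

\subsubsection{The reserved sensors are calibrated}
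Put $\phi^\circ_{\mu l}=\phi(y_{\mu l})-\E[\phi(Y)|D=d_\mu]$. Then $\phi_{\mu l}-\phi_{\mu l}^\circ$ is $O(P^{-1/2})$ in $L^4$. Define
\[
e^*_{\mu l}=a_\mu^T\phi^\circ_{\mu l}\quad(k=1),\qquad
e^*_{\mu l}=w_{\mu l}\,a_\mu^T\phi^\circ_{\mu l}\quad(k=2).
\]
We claim that the array $\mathbf e$ is a scalar multiple of $\mathbf e^*$, up to an rms error that vanishes as $P\to\infty$, and that the scalar is bounded away from zero. For $k=1$ this follows from Lemma~\ref{lem:K}, which gives $\hat a_\mu\approx\pm a_\mu/\sqrt\Lambda$ in mean square.

For $k=2$, put $m_{ll'}=u_l^T\x_{l'}/\sqrt N$ and $m_l=m_{ll}$. Before normalization, $u_l$ has a Gaussian overlap with $\x_l/\sqrt N$, of variance at least $c^2$ by Lemma~\ref{lem:D}, and its mean square norm is $|\mathcal T|$. The random coefficients are independent for different $l$. So there is $c_1>0$ such that, for large $P$ and $N$, with probability at least $1-\eps$,
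\begin{equation}\label{eq:most}
|m_l|\ge c_1\ \text{ for a fraction at least $1-\eps$ of the signals.}
\end{equation}
We work on this event, on which $\bar m=P^{-1}\sum_lm_l^2$ is bounded below.

Condition on the signals and on the $u_l$, which are independent of the rows and parameters of $\mathcal B$. Given $d_\mu$, the conditional mean of $\phi^\circ_{\mu l}$ is a function of $z_{\mu l}$ whose Hermite coefficients of orders $0$ and $1$ vanish, because $\lambda_1=0$. Hence $\E[h_2(w_{\mu l})\phi_{\mu l}^\circ|d_\mu]=m_l^2a_\mu$. For $l\ne l'$, only the coefficient of $z_{\mu l}^2z_{\mu l'}^2$ in the quartic polynomial $h_2(w_{\mu l})h_2(w_{\mu l'})$ contributes to
\begin{multline*}
\E\big[h_2(w_{\mu l})h_2(w_{\mu l'})\,\phi_{\mu l}^{\circ T}\phi^\circ_{\mu l'}\,\big|\,d_\mu\big]\\
=|a_\mu|^2\big(m_l^2m_{l'}^2+4m_lm_{l'}m_{ll'}m_{l'l}+m_{ll'}^2m_{l'l}^2\big).
\end{multline*}
Since $\sum_{l'}m_{ll'}^2\le1$, the last two terms in the bracket sum to at most $5P$ in absolute value. It follows that $\E|\hat a_\mu-\bar m a_\mu|^2\le C/P$. All moments of $\hat a_\mu$ and $w_{\mu l}$ are bounded uniformly in $P$. H\"older's inequality and the law of large numbers now prove the claim, with the scalar $\bar m$.

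\subsubsection{The seeds are nearly ideal}
Condition on the $\sigma$-field $\mathcal F$ generated by $\x$, by all the variables of group $\mathcal A$ and, if $k=2$, by the $u_l$. The vanishing of the Hermite coefficients of order less than $k$ gives
\begin{equation}\label{eq:moments}
\E[e^*_{\mu l}\G_\mu]=\sqrt k\,\Lambda\,m_l^{k-1}\frac{\x_l}{\sqrt N},\qquad
\E[e^*_{\mu l}e^*_{\mu l'}]=0\quad(l\ne l'),
\end{equation}
where $m_l^{0}=1$. For the second identity, note that the product of the two factors $a_\mu^T\phi^\circ$ is orthogonal to all polynomials in $\G_\mu$ of degree less than $2k$. The variance $v_l=\E(e^*_{\mu l})^2$ lies between two positive constants. Indeed, with $\chi=a_\mu^T\phi^\circ_{\mu l}$, it equals $\E\chi^2$ for $k=1$, and $m_l^2\E[\chi^2z_{\mu l}^2]+(1-m_l^2)\E\chi^2$ for $k=2$.

Let $\Pi$ be the projection on the span of all the $\x_l$ and $u_l$. It has bounded rank. We can write $\G_{\mathcal B}=\G_{\mathcal B}\Pi+\G'(I-\Pi)$, where $\G'$ is standard Gaussian and independent of $\mathcal F$, $\G_{\mathcal B}\Pi$ and $\mathbf e^*$. Orthonormalize the vectors $\mathbf e^*_l$ and apply $\G'^T$ to the result. This gives vectors $\boldsymbol\xi_l$ that are exactly iid standard Gaussian and independent of $\mathcal F$. By (\ref{eq:moments}) and the law of large numbers, the $\mathbf e_l^*$ are asymptotically orthogonal, and
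\[
\G_{\mathcal B}^T\mathbf e^*_l/|\mathbf e^*_l|=\theta_l\x_l+\boldsymbol\xi_l+o(\sqrt N),\qquad
\theta_l=\sqrt{k\delta/v_l}\;\Lambda\,m_l^{k-1}.
\]
Whp $\|\G_{\mathcal B}\|\le C\sqrt N$. By the previous claim, the array $(\mathbf p_l)$ is therefore equal to $\varsigma(\theta_l\x_l+\boldsymbol\xi_l)$, for a common sign $\varsigma$, up to an rms error that vanishes as $P\to\infty$. In particular, $\hat\theta_l-|\theta_l|$ is small for all but a vanishing fraction of the signals. All the $\mathbf p_l$ have bounded rms norm, so this fraction does not affect rms estimates.

Take $q$ so small that $\theta_l^2\ge3q$ for all $l$ if $k=1$, and for all $l$ in (\ref{eq:most}) if $k=2$. For large $P$, at most a fraction $2\eps$ of the signals is discarded. In (\ref{eq:seed}), replace $\hat\theta_l$ by the $\mathcal F$-measurable number $\max(|\theta_l|,\sqrt{2q})$. We find that, on the retained signals and up to a vanishing rms error,
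\begin{equation}\label{eq:nearideal}
\hat\x_l^0=\varsigma\big(q\,\sigma_l\x_l+\sqrt{q(1-q)}\,\boldsymbol\xi''_l\big),\qquad \sigma_l={\rm sign}\,\theta_l .
\end{equation}
Here $\boldsymbol\xi''_l$ combines $\boldsymbol\xi_l$ and $\varsigma\boldsymbol\xi'_l$ with $\mathcal F$-measurable coefficients whose squares sum to one. The $\boldsymbol\xi''_l$ are thus iid standard Gaussian and independent of $\mathcal F$.

\subsubsection{Signs and end of the proof}
If $k=1$, all the $\sigma_l$ equal one. Let $k=2$. Call the sensors \emph{even} if $p_{Y|Z,D}(\cdot|z,d)=p_{Y|Z,D}(\cdot|-z,d)$ for almost all $(z,d)$. If they are not even, then for $J$ large enough,
\[
\Theta=\sum_{j\le J,\ j\text{ odd}}q^{\,j}\,\E|a^{(j)}_D|^2>0\quad\text{for every }q>0 .
\]
For seeds exactly of the form (\ref{eq:nearideal}), the pairs $(w'_{\mu l},z_{\mu l})$ are asymptotically independent, with correlation $\varsigma\sigma_l\sqrt q$. So $\Sigma_{lm}\to\Theta\sigma_l\sigma_m$ for $l\ne m$. The conditional mean of $\Sigma_{lm}$ is bounded and Lipschitz in the normalized seeds, and the rows of $\mathcal C$ are independent of the seeds. For the actual seeds, $\Sigma-\Theta\sigma\sigma^T$ therefore has a vanishing rms norm as $P\to\infty$. The signs of the leading eigenvector of $\Sigma$ then agree with $\sigma$, or with $-\sigma$, on all but a vanishing fraction of the signals.

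In all cases, the starting point is at vanishing rms distance from $(q\sigma'_l\x_l\pm\sqrt{q(1-q)}\,\boldsymbol\xi''_l)_l$, where the signs $\sigma'_l$ are all equal unless the sensors are even. For each \emph{fixed} choice of such signs and of a set of at least $P/2$ retained signals, this is an ideal seed for the signals $\sigma'_l\x_l$. Indeed, $p_X$ is symmetric. Changing all signs amounts to reflecting the sensors, which preserves $\II$, and even sensors are insensitive to individual signs.

Choose $T$ so that $\min_{t\le T}V_t<\Ecal+\eps$, and then $R$ and $P$ as in Proposition~\ref{prop:gamp}, for both the original and the reflected sensors. There are finitely many choices of signs and subsets, so the conclusion of the proposition holds whp for all of them at once. The selected iterate thus has error at most $\Ecal+4\eps$ on the retained signals. The final projection whp does not increase the error, and it bounds the contribution of the exceptional events. Adding the discarded and reference signals gives $\limsup\E\,{\rm Err}\le\Ecal+C_0\eps$, with a numerical constant $C_0$. Rescaling $\eps$ ends the proof.\qed

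\subsection{Below the threshold: proof of Theorem~\ref{th:low}}\label{sec:low}
Here $\lambda_1=0$ and $\alpha\bar\lambda_2<1$. Let $\E_0$ refer to one sensor with inputs $z\sim\NN(0,I_P)$ and readings $y\in\R^P$. Let $L_Q$ be the density of $\NN(0,Q)$ with respect to $\NN(0,I_P)$. Let $H_j$ be the normalized Hermite tensor of order $j$, so that $H_1(z)=z$ and $H_2(z)=(zz^T-I)/\sqrt2$. Put
\[
\zeta_j^Q(y)=\E_0\big[L_Q(z)H_j(Q^{-1/2}z)\,\big|\,y\big].
\]
Given $\x$, any square-integrable $\psi$ satisfies $\E[\psi(\y_\mu)H_j(\G_\mu)|\x]=O^{\otimes j}\E_0[\psi\,\zeta^Q_j]$. Expand $f$ in Hermite tensors, sensor by sensor. The square of the supremum in the theorem, at degree $\ell$, is then
\begin{equation}\label{eq:ldlr}
\E_{\x,\x'}\sum_{j_1+\dots+j_M\le\ell}\ \prod_{\mu=1}^M\kappa_{j_\mu},\qquad
\kappa_j=\E_0\big\langle O^{\otimes j}\zeta_j^Q,\,O'^{\otimes j}\zeta_j^{Q'}\big\rangle ,
\end{equation}
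where $\x$ and $\x'$ are independent and both conditioned. Put $r=|O^TO'|\le\sqrt P$.

First take $Q=Q'=I$. Given $D$, the pairs $(z_l,y_l)$ are independent and $\E_0[z_l|y_l,D]=0$. Hence $\zeta_1^I=0$, and $\zeta^I_2$ is diagonal, with entries $A_l/\sqrt2$ where $A_l=\E_0[z_l^2-1|y]$. Given $\nu_D$, the other readings are independent of $(z_l,y_l)$. Thus
\[
A_l=\E_0\big[\E_0[z_l^2-1|y_l,\nu_D]\,\big|\,y\big],\qquad \E_0A_l^2\le\bar\lambda_2 .
\]
This bound does not depend on $P$. It gives
\[
|\kappa_2|=\tfrac12\Big|\sum_{l,m}(O^TO')_{lm}^2\,\E_0A_lA_m\Big|\le\tfrac12\bar\lambda_2r^2 .
\]

For $j\le2$, the map $Q\mapsto\zeta^Q_j$ is Lipschitz into $L^2$ near $I$, and $\E_0\zeta_0^Q=1$. For $j\ge1$, the Cauchy--Schwarz inequality and Gaussian hypercontractivity give $\E_0|\zeta_j^Q|^2\le C^j$. Under the conditioning, we therefore have
\[
\kappa_0=1+O(1/N),\quad \kappa_1=O(1/N),\quad |\kappa_2|\le(\tfrac12\bar\lambda_2+o(1))r^2,\quad |\kappa_j|\le(Cr)^j .
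\]

Fix $\alpha\bar\lambda_2<\vartheta<\vartheta'<1$. The matrix $\x^T\x'$ is a sum of $N$ iid centered sub-exponential matrices with identity covariance. A Chernoff bound over a finite net of directions gives $r_0>0$ such that, for large $N$,
\[
\Pr(r>\rho)\le Ce^{-\vartheta'N\rho^2/2}\qquad(0\le\rho\le r_0).
\]
The conditioning changes only the prefactor. Decrease $r_0$ so that, for $r\le r_0$, the sum in (\ref{eq:ldlr}) is at most $(\sum_j|\kappa_j|)^M\le Ce^{\vartheta Nr^2/2}$. This region contributes $O(1)$. For $r>r_0$, the sum is at most $M^\ell(\sum_jM^{-j}|\kappa_j|)^M\le CM^\ell$. This region has probability at most $Ce^{-\vartheta'Nr_0^2/2}$, so its contribution vanishes when $\ell\le cN/\log N$ with $c$ small.\qed

\section{Conclusion}

For Gaussian matrices and a known symmetric prior satisfying our conditions, the convergence to calibrated performance observed in \cite{SCZ} can be obtained for every population of iid sensors at all rates $\alpha>\alpha_c$, without any sensor model. Below $\alpha_c$, a low-degree obstruction holds for every fixed number of signals.

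Several limitations remain. We obtain an error within $\eps$ of the benchmark, not exact recovery at finite $P$, and we give no quantitative bound on $P_0$. The set $\mathcal T$ used in the second-order start is finite but very large, although a single element suffices when the law of the sensors is known. We make no claim at $\alpha=\alpha_c$, or about the original Cal-AMP iteration at a given $P$. Rates of convergence for smooth responses, and an extension to structured matrices, would be the next steps towards practical use.

\appendix

\section{State evolution for two signals}\label{app:se}

We use the state evolution of matrix-valued GAMP (\cite[Theorem~1]{TV}, derived from \cite{JM}), written in our normalization. Consider the iteration
\[
\boldsymbol\omega^t=\F\hat\x^t-\mathbf g^{t-1}\mathsf B_t^T,\quad
\mathbf r^{t+1}=\F^T\mathbf g^t-\hat\x^t\mathsf C_t^T,\quad
\hat\x^{t+1}=\eta_{t+1}(\mathbf r^{t+1}),
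\]
at rate $\alpha'$, with a fixed number of columns and an initialization independent of $\F$. The rows of $\mathbf g^t$ are a Lipschitz function $g_t$ of $(\z_\mu,\boldsymbol\omega^t_\mu,\upsilon_\mu)$, with iid noise variables $\upsilon_\mu$, and $\eta_t$ is Lipschitz. These functions are non-constant and continuously differentiable. The matrix $\mathsf B_t$ is the empirical mean Jacobian of $\eta_t$, and $\mathsf C_t$ is $\alpha'$ times that of $g_t$ with respect to $\omega$. The noise covariance of the first step is assumed positive definite. Then the following empirical laws converge in $W_2$.
\begin{itemize}
\item The rows of $(\z,\boldsymbol\omega^t,\upsilon)$ converge to $(Z,\omega,\upsilon)$. Here $(Z,\omega)$ is centered Gaussian and independent of $\upsilon$, and its covariance is the limiting second moment matrix of the rows of $(\x,\hat\x^t)$.
\item The rows of $(\x,\mathbf r^{t+1})$ converge to $(X,\mathsf MX+\Xi)$. Here $\mathsf M=\alpha'\E\,\partial_zg_t$, and $\Xi\sim\NN(0,\alpha'\E g_tg_t^T)$ is independent of $X$.
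\end{itemize}

We apply this to two signals, labelled $1$ and $2$, of the informed iteration. Realize $d_\mu,y_{\mu1},y_{\mu2}$ as Borel functions of the inputs and of a variable $\upsilon_\mu$ uniform on $[0,1]^3$. Collect in a vector $\vartheta_{\mu l}$ the finitely many indicators of $y_{\mu l}$ and functions of $d_\mu$ that enter $\tilde g^t_{\mu l}$, for $t<T$, and the test function $\psi^\circ$. Then $\vartheta_{\mu l}=\Psi_l(z_{\mu l},\upsilon_\mu)$ for a bounded Borel map $\Psi_l$. Both $\tilde g^t$ and $\psi^\circ$ are Lipschitz in $(\omega,\vartheta)$ when $\vartheta$ is bounded.

The maps $\Psi_l$ need not be continuous. Approximate them in $L^2$ by uniformly bounded smooth Lipschitz maps, for which the cited theorem applies. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E\,\partial_{z_l}g_l=\E[Z_lg_l]-{\rm Cov}(Z_l,\omega_l)\,\E\,\partial_\omega g_l .
\end{equation}
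Thus the state evolution can be written without derivatives of $\Psi_l$, and it depends continuously on $\Psi_l\in L^2$. It remains to evaluate it for the exact maps.

Suppose that at time $t$ the pairs $(Z_l,\omega_l)$, $l=1,2$, are independent and distributed as in (\ref{eq:scalar}) with $V=\tilde V_t$. This holds at $t=0$ for an ideal seed. Given $D$, the outputs $g_1$ and $g_2$ are independent and centered, so $\E g_1g_2=0$. By (\ref{eq:stein}) and (\ref{eq:ibp}), $\E\,\partial_{z_l}g_l=\E g_lS$. The normalization $\kappa$ makes $\alpha'\E g_lS=\alpha'\E g_l^2=\tilde s_{t+1}>0$. The two pairs $(X_l,r_l)$ are therefore independent copies of $(X,\tilde s_{t+1}X+\sqrt{\tilde s_{t+1}}\,\xi)$. The posterior mean $\hat X$ is centered and satisfies
\[
\E X\hat X=\E\hat X^2=1-\tilde V_{t+1},\qquad \E\,\partial_r\eta=\tilde V_{t+1}.
\]
This proves the hypothesis at time $t+1$. It also shows that the Onsager coefficients of the informed iteration are those of this state evolution.

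As the approximation of $\Psi_l$ improves, the approximating iteration is whp arbitrarily near the informed one in rms norm. This follows by induction from $\|\F\|\le C$, the Lipschitz bounds and the convergence of the Onsager coefficients. The limits above therefore hold for the informed iteration itself. In particular, the left side of (\ref{eq:decouple}) tends to $\E[\E[\psi^\circ|D]^2]=0$.\qed

\section{The spectral steps}\label{app:spec}

\subsection{Proof of Lemma~\ref{lem:K}}
For an $n\times n$ matrix $H$, let $H\circ C$ have blocks $H_{\mu\mu'}C_{\mu\mu'}$. It is an average of $P$ matrices $D_lHD_l^T$, with $D_l$ block diagonal and $\|D_l\|^2\le J$. Hence $\|H\circ C\|\le J\|H\|$. On $\mathcal B$ we have, up to $o(1)$ in operator norm,
\[
\F\F^T-I=\frac{\z\z^T}N+H,\qquad H=\frac1N\sum_{i=1}^{N-P}(\mathbf g_i\mathbf g_i^T-I),
\]
where the $\mathbf g_i$ are iid standard Gaussian and independent of $C$.

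\textbf{Signal part.} We have $(\z\z^T)\circ C=\mathcal V\mathcal V^T/P$, where $\mathcal V$ maps $U\in\R^{P\times P}$ to the vector with blocks $\sum_{l,m}U_{lm}\phi_{\mu l}z_{\mu m}$. Let $\mathsf J=I-\one\one^T/P$. Then $\mathcal VU=\langle\mathsf J,U\rangle\,\mathbf a+\mathcal RU$, with
\[
(\mathcal RU)_\mu=\sum_{l,m}(\mathsf JU)_{lm}\big(\phi^\circ_{\mu l}z_{\mu m}-\one_{l=m}\,a^{(1)}_{d_\mu}\big).
\]
Given $d_\mu$, the terms in brackets are centered. They are uncorrelated, except for the pairs $(l,m),(m,l)$. So $\E|(\mathcal RU)_\mu|^2\le2J|U|^2$, and the law of large numbers gives $\|\mathcal R\|^2\le3Jn$ whp. Since $|\mathsf J|^2=P-1$,
\[
\big\|(\z\z^T/N)\circ C-\mathbf a\mathbf a^T/N\big\|\le CP^{-1/2}.
\]

\textbf{Noise part.} The $P\times P$ matrix $W_{lm}=n^{-1}\sum_{\mu'}\phi_{\mu'l}^T\phi_{\mu'm}$ converges to a multiple of $\mathsf J$, of norm at most $J/4$. So whp, for all $\mu$,
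\[
\frac1n\sum_{\mu'}|C_{\mu\mu'}|^2=\frac1{P^2}\sum_{l,m}W_{lm}\,\phi_{\mu l}^T\phi_{\mu m}\le\frac{J^2}P .
\]
Put $\theta=P^{-1/2}$. Call $v\in\R^{nJ}$ \emph{flat} if $|v|\le1$ and all its blocks satisfy $|v_\mu|^2\le1/(\theta n)$. For $|u|\le1$ and flat $v$, the matrix $B_{\mu\mu'}=u_\mu^TC_{\mu\mu'}v_{\mu'}$ has $|B|^2\le J^2/(\theta P)$, and
\[
u^T(H\circ C)v=\frac1N\sum_i(\mathbf g_i^TB\mathbf g_i-{\rm tr}B).
\]
By Bernstein's inequality, this exceeds $\rho|B|$ in absolute value with probability at most $2e^{-cN\rho}$, for $\rho\ge1$. The unit ball and the set of flat vectors are symmetric convex bodies. Each has a $1/4$-net, for its own norm, with at most $9^{nJ}$ points. A union bound gives $|u^T(H\circ C)v|\le CP^{-1/4}$ whp, for all such $u$ and $v$.

Every unit vector is the sum of a flat vector and a vector $v'$ of norm at most one supported on at most $\theta n$ blocks. For the latter,
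\[
|v'^T(H\circ C)v'|\le J\max_{|\mathcal S|\le\theta n}\|H_{\mathcal S\mathcal S}\|\le C\sqrt{\theta\log(e/\theta)}
\]
whp, by the restricted isometry property of Gaussian matrices. Hence $\|H\circ C\|\le CP^{-1/5}$.\qed

\subsection{Proof of Lemma~\ref{lem:D}}
We use the following result (\cite{LL}, \cite[Lemma~2]{MM}; see \cite{MV} for the real case). Let the pairs $(\G_\mu,\varrho_\mu)$, $\mu\le\alpha'N$, be iid, with $\G_\mu$ standard Gaussian. Suppose that the weight $\varrho_\mu$ depends on $\G_\mu$ only through one coordinate $z$, and that it takes finitely many values, the largest being $\varrho_+>0$. For $u>\varrho_+$ put
\[
\varphi(u)=\alpha'\,\E\frac{u\varrho z^2}{u-\varrho},\qquad
\psi(u)=u+\alpha'\,\E\frac{u\varrho}{u-\varrho},\qquad
\zeta(u)=\psi(\max(u,\bar u)),
\]
where $\bar u$ minimizes the convex function $\psi$. Then $\zeta=\varphi$ has a unique solution $u^*$, and the largest eigenvalue of $N^{-1}\sum_\mu\varrho_\mu\G_\mu\G_\mu^T$ converges to $\zeta(u^*)$.

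Take $\varrho=\tau/(1+\tau)$, with $\alpha'\E\tau^2<1$. Then $\varrho_+<1$ and
\[
\psi(1)=1+\alpha'\E\tau=:\lambda_0,\qquad \psi'(1)=1-\alpha'\E\tau^2>0,\qquad \varphi(1)=\alpha'\E\tau z^2 .
\]
The function $\varphi$ is decreasing, while $\zeta$ is nondecreasing and strictly increasing near $1$. We obtain the following criterion.
\begin{equation}\label{eq:crit}
\text{The limit is above (below) $\lambda_0$ if }\alpha'\,\E[\tau(z^2-1)]\text{ is above (below) }1 .
\end{equation}

Let $A=\E[z_l^2-1|y_l,\nu_D]$, so that $A\ge-1$, $\E A=0$ and $\E A^2=\bar\lambda_2$. Choose $\gamma$ with
\[
(\alpha'\bar\lambda_2)^{-1}<\gamma<(\alpha'\bar\lambda_2)^{-1/2}<1 .
\]
An infinite sequence of reference readings determines $\nu_D$, and given $\nu_D$ it is independent of $(z_l,y_l)$. By martingale convergence, the conditional expectation of $z_l^2-1$ given the $J(J+1)$ bits used in (\ref{eq:D}) tends to $A$ in $L^2$. Multiplying by $\gamma$, truncating and rounding, we obtain $\tau\in\mathcal T$ with $\tau\to\gamma A$ in $L^2$ as $J\to\infty$. For large $J$, the variable $\tau$ is positive with positive probability, and
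\[
\alpha'\E\tau^2<1<\alpha'\E[\tau(z_l^2-1)] .
\]
For a unit vector $v$ in the span of the reference signals, put $z_v=\G_\mu^Tv$. This variable is independent of $A$. So, for large $J$ and all such $v$,
\[
\alpha'\,|\E[\tau(z_v^2-1)]|\le\alpha'\sqrt2\,\big(\E(\tau-\gamma A)^2\big)^{1/2}<1 .
\]

Let $\mathcal W$ be the orthogonal complement of $\x_l$ and of the reference signals. The compressions of $\mathbf D=\mathbf D^\tau_l$ to $\R\x_l\oplus\mathcal W$ and to $\R v\oplus\mathcal W$ are single-index matrices of the above form. By (\ref{eq:crit}), the first has largest eigenvalue at least $\lambda_0+c$ whp, and the same then holds for $\mathbf D$. The largest eigenvalue of the second has a limit below $\lambda_0$. This eigenvalue is Lipschitz in $v$, since $\|\mathbf D\|\le C$ whp, and $v$ ranges over a sphere of fixed dimension. A finite net therefore gives, whp,
\[
w^T\mathbf Dw\le\lambda_0|w|^2\quad\text{for all }w\perp\x_l .
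\]
Write $u_l^\tau=m\,\x_l/|\x_l|+w$ with $w\perp\x_l$. Then $\lambda_0+c\le\lambda_0(1-m^2)+3|m|\,\|\mathbf D\|$. Hence $|m|$ is bounded below by a positive constant that does not depend on $P$.\qed

\end{document}
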